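# Short Proofs for Shortest Paths with Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each edge of a DAG has an unknown length in a known interval, and the length can be revealed for a price. We want a cheapest batch of queries that is certain to determine the $s$-$t$ distance within an additive $\kappa$. Feder, Motwani, O'Callaghan, Olston and Panigrahy proved that the decision problem lies in $\Sigma_2$, and outside both NP and co-NP unless these classes coincide. We derive this from one formula for the error and one reduction, which adds a single edge for each pair of vertices of a graph. Combined with a theorem of Rutenburg, the same reduction shows that the problem is $\Sigma_2$-complete when $\kappa$ is part of the input, which answers their question. We also give a short proof of their co-NP-completeness and inapproximability theorem for $\kappa=0$, with the same restrictions and bounds.

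*Key words:* Shortest path, interval uncertainty, polynomial hierarchy.

## 1 Introduction

Let $G=(V,E)$ be a DAG with one source $s$ and one sink $t$. Each edge $e$ has a hidden length in a given interval $[l_e,h_e]$, and a query of cost $w_e\ge 0$ reveals that length. All queries are chosen before any answer is seen. We study the following question: *Given $G$, the intervals, the costs, a tolerance $\kappa\ge0$ and a budget $W$, is there a set of queries of total cost at most $W$ whose answers, whatever they are, confine the $s$-$t$ distance to an interval of width at most $\kappa$?*

All input numbers are rational. We call this the *general problem*, and its restriction to $\kappa=0$ the *zero-error problem*. Statements about approximation refer to minimizing the cost.

### 1.1 Motivation and Related Work

The problem was posed by Feder et al. [1], following work of Olston and Widom [7] on caches that store intervals in place of exact values. The main result of [1] is that the general problem is in $\Sigma_2$, and is in neither NP nor co-NP unless NP = co-NP.

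Their proof passes through two special cases. For the zero-error case they define a domination relation on paths, characterize the solutions through it, and reduce from 3-colorability. Membership in co-NP takes a long case analysis showing that non-dominant paths can be recognized. For the case where all paths have the same upper length, they give another characterization and reduce from vertex cover in subdivided graphs. They also note that a single path already encodes knapsack [7]. We know of no later simplification.

We use several earlier ideas. Proposition 1 restates as a formula the test in Propositions 6 and 7 of [1]. Scenarios that put one path at one end of its intervals and everything else at the other end are standard in robust optimization [4]. The step in Proposition 2 that changes one coordinate at a time is folklore; it is stated, for example, by Qin [8]. The reduction in Section 2 keeps the layout and the amplification of [1], but encodes a formula in the manner of the forbidden-pairs reduction of Gabow, Maheshwari and Osterweil [2]. To our knowledge, the reduction in Section 3 is new. Merino and Soto [6] study a related batch query problem for matroids.

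### 1.2 Summary of Main Results

Section 2 proves the zero-error theorem [1, Theorem 3] in full, including the bound that relaxes both cost and error. Domination is never used, and membership in co-NP takes one paragraph.

Section 3 proves the classification of the general problem and does not depend on Section 2. We build a DAG in which the feasible query sets correspond exactly to the vertex sets that meet every $(\kappa+1)$-clique of a given graph. Vertex cover and the complement of clique are both special cases, so this one reduction does the work of the two in [1].

The only outside facts needed for these two theorems are the NP-completeness of satisfiability, clique and vertex cover [5]. Rutenburg's theorem [9] is used only for the additional conclusion of $\Sigma_2$-completeness. The algorithms of [1] and its hardness results for other restricted classes are not needed, and we do not reprove them.

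A *path* always runs from $s$ to $t$ and is identified with its set of edges. A *scenario* is a vector $x$ with $l_e\le x_e\le h_e$ for all $e$. We write $x(p)=\sum_{e\in p}x_e$ and $d(x)=\min_p x(p)$.

**Definition 1** *The* error *$\mathrm{err}(Q)$ of a set $Q\subseteq E$ is the maximum of $d(x)-d(y)$ over all scenarios $x,y$ that agree on $Q$.*

Thus querying $Q$ achieves tolerance $\kappa$ exactly when $\mathrm{err}(Q)\le\kappa$. It then also yields a path within $\kappa$ of the shortest: put the unqueried edges at their upper bounds and take a shortest path.

**Definition 2** *For $A\subseteq E$, the scenario $x^A$ gives length $l_e$ to each $e\in A$ and length $h_e$ to each $e\notin A$.*

**Proposition 1** *For every $Q\subseteq E$,*
$$\mathrm{err}(Q)=\max_p\ \bigl(d(x^{p\cap Q})-l(p)\bigr).$$

**Proof:** For any path $p$, the scenarios $x^{p\cap Q}$ and $x^p$ agree on $Q$, and $d(x^p)\le l(p)$. So the error is at least the right side.

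Conversely, let $x$ and $y$ agree on $Q$, and let $p$ be a shortest path under $y$. For every path $q$,
$$d(x)-d(y)\le x(q)-y(p)\le x^{p\cap Q}(q)-l(p).$$
In the second inequality, the edges of $q\cap p\cap Q$ cancel on each side. We use $x_e\le h_e$ on the other edges of $q$, and $y_e\ge l_e$ on the other edges of $p$. Now minimize over $q$. $\square$

The model of [1] also allows the minimum defining $d$ to range over a prescribed family of paths. Proposition 1 and our proofs of membership in co-NP and $\Sigma_2$ apply unchanged, provided one can recognize members of the family and find a shortest member in polynomial time. Our hardness results use the family of all paths.

## 2 The Zero-Error Case

We begin with the upper bound, which holds for arbitrary intervals and costs.

**Proposition 2** *The zero-error problem belongs to co-NP.*

**Proof:** Call $e$ *essential* if changing its length alone can change $d$, that is, if $\mathrm{err}(E\setminus\{e\})>0$. A set of error zero must contain every essential edge. The essential edges also suffice: two scenarios that agree on them can be transformed into each other one inessential edge at a time, and no step changes $d$. So an instance is negative exactly when some set of essential edges costs more than $W$. By Proposition 1, $e$ is essential exactly when some path $p$ has $d(x^{p\setminus\{e\}})>l(p)$. Such a set of edges, with one such path for each, is a certificate that can be checked in polynomial time. $\square$

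For the lower bound, take a CNF formula $\varphi$ with variables $z_1,\dots,z_k$ and nonempty clauses $C_1,\dots,C_m$, and integers $r\ge2$ and $M\ge1$. Form two sequences of layers,
$$\{s\},\ \{z_1,\bar z_1\},\dots,\{z_k,\bar z_k\},\ \{a\}\qquad\text{and}\qquad\{b\},\ C_1,\dots,C_m,\ \{t\},$$
where layer $C_j$ has a separate vertex for each literal occurring in that clause. A *chain* consists of $r$ edges in series, each with interval $[0,1]$, and has new interior vertices. The DAG has unit costs and the following edges.

- Within each sequence, a chain runs from every vertex to every vertex of the next layer.
- There are $M$ further chains from $a$ to $b$, called *gates*.
- A *shortcut*, a single edge with interval $[0,0]$, runs from each literal in the first sequence to each occurrence of its negation in the second.

Let $Q_0$ consist of the edges of all chains other than the gates.

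**Proposition 3** *If $\varphi$ is unsatisfiable, then $\mathrm{err}(Q_0)=0$. If $\varphi$ is satisfiable, then $|Q|\ge M(r-\mathrm{err}(Q))$ for every $Q\subseteq E$.*

**Proof:** All lower bounds are zero, so Proposition 1 gives $\mathrm{err}(Q)=\max_p d(x^{p\cap Q})$.

Let $\varphi$ be unsatisfiable and let $p$ be a path. Under $x^{p\cap Q_0}$, every edge of $p$ outside the gates has length zero. If $p$ uses no gate, then $d(x^{p\cap Q_0})=0$. Otherwise $p$ visits every layer, so it selects a truth assignment and one literal from each clause. One of these clause literals is false. A shortcut therefore joins two vertices of $p$ and bypasses the gate, and again $d(x^{p\cap Q_0})=0$.

Now fix a satisfying assignment, a set $Q$ and a gate $g$. Let $p$ be a path through $g$ that visits only true literals. No shortcut has both ends on $p$. On any path, a shortcut is preceded and followed by a chain, so every path other than $p$ uses a chain outside $p$. Under $x^{p\cap Q}$ such a chain has length $r$, while $p$ has length $|p\setminus Q|$. Hence
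$$\mathrm{err}(Q)\ge\min(r,|p\setminus Q|)\ge|g\setminus Q|.$$
So $Q$ contains at least $r-\mathrm{err}(Q)$ edges of each of the $M$ gates. $\square$

In the next theorem, $n$ may denote either the number of vertices or the number of edges.

**Theorem 1** *Restrict to unit costs and to the intervals $[0,0]$ and $[0,1]$. The zero-error problem is co-NP-complete, and for every fixed $\delta>0$ it is NP-hard to approximate within $n^{1-\delta}$. Moreover, for all fixed $\delta_1,\delta_2>0$ with $\delta_1+\delta_2<1$, it is NP-hard, given an instance and a number $w$, to tell these cases apart:*

*(1) some set of cost $w$ has error zero;*

*(2) no set of cost at most $wn^{\delta_2}$ has error at most $n^{\delta_1}$.*

**Proof:** Fix positive integers $\alpha,\beta$ with
$$\alpha>\delta_1(\alpha+\beta)\qquad\text{and}\qquad\beta>1+\delta_2(\alpha+\beta).$$
To find them, take $\alpha/(\alpha+\beta)$ strictly between $\delta_1$ and $1-\delta_2$, and multiply both numbers by a large integer.

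Let $N$ be the total number of layer vertices, shortcuts and non-gate chains for $\varphi$. Set $r=N^\alpha$, $M=N^\beta$ and $w=|Q_0|\le rN$. The construction takes polynomial time, and $n\le r(N+M)\le2N^{\alpha+\beta}$. It follows that $n^{\delta_1}=o(r)$ and $wn^{\delta_2}=o(rM)$ as $N$ grows. By repeating clauses we may assume that $N$ is large enough that
$$n^{\delta_1}\le r/2\qquad\text{and}\qquad wn^{\delta_2}<rM/2.$$

By Proposition 3, an unsatisfiable formula gives case (1). For a satisfiable formula, every set of error at most $n^{\delta_1}$ costs at least $rM/2$, which gives case (2).

Taking the budget to be $w$ shows co-NP-hardness, and Proposition 2 gives completeness. For the approximation bound, assume $\delta<1$ and take $\delta_1=\delta/2$ and $\delta_2=1-\delta$. $\square$

## 3 The General Case

Let $\Gamma$ be an undirected graph on $\{1,\dots,k\}$, and let $\kappa\ge0$ be an integer. We build a DAG with unit costs whose vertices, in topological order, are $s,a_1,b_1,\dots,a_k,b_k,t$.

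- Each vertex $v$ of $\Gamma$ gives a *vertex edge* $e_v=(a_v,b_v)$ and two *links* $(s,a_v)$ and $(b_v,t)$.
- Each adjacent pair $u<v$ gives a link $(b_u,a_v)$.
- Each nonadjacent pair $u<v$ gives a *shortcut* $(a_u,b_v)$.

Vertex edges have interval $[0,1]$, links have $[0,\kappa+1]$, and shortcuts have $[0,0]$.

**Proposition 4** *Let $Q\subseteq E$ and $X=\{v:e_v\in Q\}$. Then $\mathrm{err}(Q)\le\kappa$ if and only if $Q$ contains every link and $\Gamma-X$ has no clique of size $\kappa+1$.*

**Proof:** All lower bounds are zero, so Proposition 1 gives $\mathrm{err}(Q)=\max_p d(x^{p\cap Q})$.

Suppose that $\mathrm{err}(Q)\le\kappa$, and let $K$ be a nonempty clique of $\Gamma$. Let $p$ be the path that traverses the edges $e_v$, $v\in K$, in increasing order, joined by links. Since $K$ is a clique, no shortcut has both ends on $p$. On any path, each vertex edge or shortcut is preceded and followed by a link, so every path other than $p$ uses a link outside $p$. Such a link has length $\kappa+1$ under $x^{p\cap Q}$. As $d(x^{p\cap Q})\le\kappa$, the path $p$ itself must have length at most $\kappa$. Hence all links of $p$ are in $Q$, and $|K\setminus X|\le\kappa$. Every link lies on the path of a clique of size one or two, so both conditions follow.

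Conversely, suppose that both conditions hold, and let $p$ be any path. Among the paths made of shortcuts and edges of $p$, choose $q$ with the fewest unqueried vertex edges. Let $K=\{v:e_v\in q\setminus Q\}$. All links are queried, so $q$ has length $|K|$ under $x^{p\cap Q}$. If two vertices $u<v$ of $K$ were nonadjacent, we could replace the part of $q$ from $a_u$ to $b_v$ by a shortcut, contradicting the choice of $q$. Thus $K$ is a clique of $\Gamma-X$, and $d(x^{p\cap Q})\le|K|\le\kappa$. $\square$

**Theorem 2** *The general problem belongs to $\Sigma_2$. It is both NP-hard and co-NP-hard, even with unit costs and only the intervals $[0,0]$, $[0,1]$ and $[0,\kappa+1]$. Hence, unless NP = co-NP, it belongs to neither class.*

**Proof:** By Proposition 1, an instance is positive exactly when there exists a set $Q$ of cost at most $W$ such that $d(x^{p\cap Q})-l(p)\le\kappa$ for all paths $p$. One shortest-path computation checks this inequality, so the problem is in $\Sigma_2$.

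In the DAG above, let the budget be $B$ plus the number of links. By Proposition 4, the instance is positive exactly when

$$\text{some set of at most $B$ vertices meets every $(\kappa+1)$-clique of $\Gamma$.}\tag{$*$}$$

For $\kappa=1$, this says that $\Gamma$ has a vertex cover of size at most $B$, which is NP-hard to decide. For $B=0$, it says that $\Gamma$ has no clique of size $\kappa+1$, which is co-NP-hard to decide. Finally, an NP-hard problem in co-NP, or a co-NP-hard problem in NP, forces NP = co-NP. $\square$

Feder et al. [1] asked whether the general problem is complete for $\Sigma_2$. No further construction is needed to answer this.

**Corollary 1** *With $\kappa$ part of the input, the general problem is $\Sigma_2$-complete, even under the restrictions of Theorem 2.*

**Proof:** Given a graph and integers $B$ and $j$, it is $\Sigma_2$-complete to decide whether at most $B$ vertices can be deleted so that no clique of size $j$ remains. This is due to Rutenburg [9, Theorem 6]; another proof is in [3, Theorem 6]. It is condition $(*)$ with $\kappa=j-1$. $\square$

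We close by noting that Proposition 1 also recovers the NP-completeness of the unique-upper-length case of [1], in which $h(q)$ is the same for all paths $q$. There $p$ is itself a shortest path under $x^{p\cap Q}$, so
$$\mathrm{err}(Q)=\max_p\sum_{e\in p\setminus Q}(h_e-l_e).$$
This is a longest-path computation in a DAG, which puts the case in NP. When $G$ is a single path, choosing the edges to leave unqueried is the knapsack problem [5,7].
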